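# Network Navigation with Online Delays is PSPACE-complete on Six Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust connection game, a traveler crosses a timetabled network while an adversary with a limited budget delays departures from the traveler's current station. Depian et al. showed that deciding the winner is PSPACE-complete. We determine the complexity for every fixed number of vertices, with the traversal times and the length of a delay given in the input. The problem is polynomial-time solvable on at most four vertices, coNP-complete on five, and PSPACE-complete on six or more. If the length of a delay is fixed as well, it is always polynomial-time solvable. We also answer two questions of Depian et al. on general networks: the problem is W[2]-hard in the budget, and it is polynomial-time solvable if the traveler is limited to a fixed number of changeovers.

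**Keywords:** temporal graphs; online delays; network navigation; complexity trichotomy

## 1 Introduction

A public transport network can be large in two ways: it can have many stations, or it can have a long timetable. A shuttle system may serve only a handful of stops and still run thousands of trips. One might hope that a traveler in such a system can easily check whether delays could prevent them from arriving.

Depian, Kern, Röder, Terziadis and Wallinger [DKR+23] formalized this check as Robust Connection Game. Whenever the traveler reaches a station, an adversary may postpone some of its departures by $\delta$ time units, up to $x$ departures over the whole journey. The traveler sees these delays and then picks a connection. The main theorem of [DKR+23] states that it is PSPACE-complete to decide whether the traveler can guarantee to arrive. Its reduction uses new stations for every variable and every clause, so it says nothing about networks with few stations.

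We show that **six stations suffice for PSPACE-completeness**, and that six is the smallest such number unless coNP = PSPACE. The full classification (Theorem 4.6) is as follows.

| Number $n$ of vertices | Complexity |
|---|---|
| $n\le 4$ | polynomial time |
| $n=5$ | coNP-complete |
| any fixed $n\ge 6$ | PSPACE-complete |

Our hard instances use non-unit traversal times and a delay length $\delta$ that grows with the input, although all numbers are polynomially bounded. The growth of $\delta$ is necessary unless P = PSPACE, since we give a polynomial-time algorithm for every fixed $n$ and $\delta$ (Section 3).

We also settle two questions from [DKR+23] about networks with arbitrarily many vertices and $m$ arcs. If the traveler may use at most $c$ arcs, the game can be solved in $(m+1)^{2c}$ time, up to a polynomial factor (Section 3). With the budget $x$ as the parameter, the problem is W[2]-hard. Under the Exponential Time Hypothesis (ETH), the exponent in the known running time $n\cdot m^{O(x)}$ cannot be improved to $o(x)$ (Section 5).

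**Related work.** The closest work is [DKR+23]. We use its PSPACE upper bound, and we borrow its idea of forcing the adversary to delay an arc that the traveler can catch later. Our reduction adds a way to copy such delays forward in time, so that the timetable between two vertices stores a whole truth assignment.

Füchsle, Molter, Niedermeier and Renken [FMNR22a] introduced a game in which a delay is revealed only after boarding. It is polynomial-time solvable, and becomes PSPACE-complete if no vertex may be revisited. In [FMNR22b] they show that finding one route that survives all delays is NP-hard even on graphs of constant bandwidth. They also observe that, along a fixed route, the worst delays hit the arcs that arrive earliest. Lemma 3.2 is a counterpart of this for our game.

Bellitto et al. [BCE+24] prove PSPACE-completeness of a temporal Canadian Traveller problem, in which connections are canceled. Like them, we use parallel arcs both to protect a connection and to test the remaining budget. All of these reductions use an unbounded number of vertices.

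## 2 Preliminaries

**Temporal graphs.** A *temporal graph* $G=(V,E)$ has $n$ vertices and $m$ arcs. An arc $e$ leads from $\mathrm{tail}(e)$ to a different vertex $\mathrm{head}(e)$. It has a *time label* $t(e)$ and a *traversal time* $\lambda(e)$, both positive integers, and its arrival time is $\mathrm{arr}(e)=t(e)+\lambda(e)$. We write $(u,t)\to(u',t')$ for an arc that leaves $u$ at time $t$ and reaches $u'$ at time $t'$.

For a set $D$ of delayed arcs, $t_D(e)$ and $\mathrm{arr}_D(e)$ denote $t(e)$ and $\mathrm{arr}(e)$, each increased by $\delta$ if $e\in D$. We allow identical copies of an arc. Observation 2.1 shows that this is only a convenience.

### 2.1 The Robust Connection Game

A *state* $(v,t,D)$ consists of the traveler's position, the current time, and the set of arcs delayed so far. The initial state is $(s,1,\emptyset)$. A round has two steps.

1. The adversary makes an *announcement*. This is a possibly empty set $A$ of arcs $e\notin D$ with $\mathrm{tail}(e)=v$ and $t(e)\ge t$, such that $|D\cup A|\le x$.
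2. An arc $e$ is now *available* if $\mathrm{tail}(e)=v$ and $t_{D\cup A}(e)\ge t$. The traveler takes an available arc $e$, which leads to the state $(\mathrm{head}(e),\mathrm{arr}_{D\cup A}(e),D\cup A)$.

The traveler wins on reaching $z$ and loses if no arc is available before that.

> **Robust Connection Game (RCG)**
> *Input:* $I=(G,s,z,x,\delta)$, where $G$ is a temporal graph, $s,z$ are vertices, and $x\le m$ and $\delta$ are positive integers.
> *Question:* Can the traveler force a win?

No arc can be taken twice, so a play has at most $m$ moves. The current time takes at most $2m+1$ different values. By [DKR+23, Theorem 3.4], RCG is in PSPACE.

**Observation 2.1.** *Every instance can be transformed in polynomial time into an equivalent one with the same vertices and pairwise distinct time labels. All numbers grow by a factor of $O(m)$.*

*Proof.* Number the arcs $e_0,\dots,e_{m-1}$. Let $e_j$ depart at $m\,t(e_j)+j$ and arrive at $m\,\mathrm{arr}(e_j)$, and replace $\delta$ by $m\delta$. For integers $t,t'$ we have $mt\le mt'+j$ if and only if $t\le t'$. Hence the same announcements and moves are legal in both games. ∎

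## 3 Solving Robust Connection Game with Few Vertices or Few Changeovers

Let $F_c(v,t,D)$ state that the traveler can force a win from $(v,t,D)$ using at most $c$ further arcs. It is true if $v=z$, and false if $v\ne z$ and $c=0$. Otherwise,

$$F_c(v,t,D)=\bigwedge_{A}\ \bigvee_{e}\ F_{c-1}\bigl(\mathrm{head}(e),\mathrm{arr}_{D\cup A}(e),D\cup A\bigr),$$

where $A$ ranges over the announcements and $e$ over the arcs available after $A$. This is the recurrence of [DKR+23] with a move counter. For $c\ge m$ it describes the unrestricted game.

We first show that neither an earlier arrival nor additional past delays can hurt the traveler.

**Lemma 3.1.** *Let $t'\le t$ and $D\subseteq D'$ with $|D'|\le x$. Then $F_c(v,t,D)$ implies $F_c(v,t',D')$.*

*Proof.* We use induction on $c$. The cases $v=z$ and $c=0$ are immediate. Let $A'$ be an announcement in $(v,t',D')$, and put $D''=D'\cup A'$. Then

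$$A=\{e\in D''\setminus D:\ \mathrm{tail}(e)=v,\ t(e)\ge t\}$$

is an announcement in $(v,t,D)$. Let $e$ be a winning reply to it. If $e\in D\cup A$, then $e\in D''$. If $e\notin D\cup A$, then $t(e)\ge t$ because $e$ is available, and so $e\notin D''$. In both cases $e$ is available after $A'$ and has the same arrival time. As $D\cup A\subseteq D''$, the induction hypothesis shows that $e$ is a winning reply to $A'$. ∎

An announcement in $(v,t,D)$ is a *cutoff announcement* if it equals

$$A(\tau)=\{e\notin D:\ \mathrm{tail}(e)=v,\ t(e)\ge t,\ \mathrm{arr}(e)<\tau_{\mathrm{head}(e)}\}$$

for some values $\tau_u\in\mathbb N\cup\{\infty\}$, $u\in V$. A state has at most $(m+1)^n$ cutoff announcements.

**Lemma 3.2.** *The winner does not change if the adversary is restricted to cutoff announcements and the traveler is restricted to one earliest-arriving available arc per head.*

*Proof.* The restriction on the traveler is justified by Lemma 3.1. Suppose that $A$ is a winning announcement for the adversary in $(v,t,D)$. Let $\tau_u$ be the earliest arrival time at $u$ over the arcs available after $A$, or $\infty$ if there is no such arc. Then $A(\tau)\subseteq A$, because an arc of $A(\tau)\setminus A$ would be available and would arrive too early.

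Let $e$ be available after $A(\tau)$, with head $u$. If $e\in D\cup A(\tau)$, then it is also available after $A$, with the same arrival time. Otherwise $\mathrm{arr}(e)\ge\tau_u$ by the definition of $A(\tau)$. Either way, $\tau_u$ is finite and $e$ arrives no earlier than $\tau_u$. The traveler loses from $(u,\tau_u,D\cup A)$, so by Lemma 3.1 they also lose after taking $e$. Thus $A(\tau)$ is winning for the adversary. ∎

**At most five vertices.** We may assume that $s\ne z$ and that some arc enters $z$. Among the arcs entering $z$, fix one with the largest time label $t^*$, and let $y$ be its tail. If $y=s$, the traveler wins at once. So assume that $s$ belongs to $U=V\setminus\{y,z\}$.

An announcement is *safe* if afterwards no available arc enters $z$ and no available arc reaches $y$ by time $t^*$. A partial play that ends with an announcement is *settled* if all its announcements are safe and, in addition, the current time exceeds $t^*$ or every vertex of $U$ has been visited.

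**Lemma 3.3.** *The traveler can force a win after an unsafe announcement. The adversary can force a win after a settled partial play.*

*Proof.* A traveler who reaches $y$ by time $t^*$ can take the fixed arc to $z$, whether or not it is delayed. This proves the first claim.

After a settled partial play, the adversary announces no further delays. No arc into $z$ has been delayed, since it would have been available right after its announcement. Hence $z$ is unreachable once the time exceeds $t^*$.

Suppose that the current time is at most $t^*$. By safety, the traveler is in $U$. Every vertex $v\in U$ has been visited, and the arcs out of $v$ have not changed since the last safe announcement at $v$. On a later visit, only a subset of the arcs available then is still available. So the traveler can leave $U$ only by reaching $y$ after time $t^*$, which loses. ∎

**Lemma 3.4.** *RCG is in P for $n\le4$ and in coNP for $n=5$.*

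*Proof.* Restrict both players as in Lemma 3.2. Stop the game as soon as an announcement is unsafe or the play is settled. Lemma 3.3 then determines the winner.

If $n\le4$, then $|U|\le2$. If the game survives the first announcement, the traveler moves either to the other vertex of $U$ or to $y$ after time $t^*$. In both cases the second announcement stops the game. The game tree thus has polynomial size and can be evaluated directly.

If $n=5$, then $|U|=3$. Fix a strategy of the adversary and consider the tree of plays consistent with it, with one node per round. A move to $y$, or to the last unvisited vertex of $U$, leads to a leaf. Once two vertices of $U$ have been visited, the only other move is from one of them to the other. So every node except the root has at most one child that is not a leaf. The depth is at most $m$, and hence the tree has $O(m)$ nodes. Labeled with its announcements, it is a certificate for the adversary's win that can be checked in polynomial time. ∎

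**Short delays.** Cutoff announcements also bound the number of relevant states.

**Lemma 3.5.** *RCG can be solved in $(m+1)^{O(n^2\delta)}\cdot|I|^{O(1)}$ time.*

*Proof.* The *signature* of $(v,t,D)$ is $(v,t,|D|,D_t)$, where $D_t=\{e\in D: t(e)\ge t-\delta\}$. An arc with a label below $t-\delta$ can no longer be taken or delayed. So the legal moves, and the signatures they lead to, depend only on the current signature.

Consider a state $(v,t,D)$ reached using cutoff announcements, and fix two vertices $u,u'$. An arc $e$ from $u$ to $u'$ lies in $D$ exactly if $\mathrm{arr}(e)<\tau_{u'}$ for some past announcement $A(\tau)$ made at $u$ no later than $t(e)$. Split the arcs from $u$ to $u'$ with label at least $t-\delta$ into $\delta+1$ classes: one for each label $t-\delta,\dots,t-1$, and one for all labels at least $t$.

Within a class, the same past announcements are relevant to every arc. The delayed arcs of the class are therefore those whose arrival time is below a common bound, which leaves at most $m+1$ possibilities. In total, at most $n(2m+1)(x+1)(m+1)^{n^2(\delta+1)}$ signatures are reachable. We evaluate the restricted game recursively and store the result for each signature. ∎

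**Few changeovers.** Even one round may offer exponentially many announcements. However, the adversary's best announcement can be built greedily.

**Lemma 3.6.** *$F_c(v,t,D)$ can be computed in $(m+1)^{2c}\cdot|I|^{O(1)}$ time.*

*Proof.* Let $v\ne z$ and $c\ge1$. Call an announcement *refuting* if its disjunction in the recurrence is false. Start with $A=\emptyset$ and repeat the following steps.

1. Search recursively for an arc $e$, available after $A$, such that $F_{c-1}(\mathrm{head}(e),\mathrm{arr}_{D\cup A}(e),D\cup A)$ holds. If there is none, return false.
2. If $e\in D\cup A$ or $|D\cup A|=x$, return true. Otherwise add $e$ to $A$.

The set $A$ is always an announcement, and it is refuting when we return false.

We claim that $A$ is contained in every refuting announcement $A^*$. Suppose that $A\subseteq A^*$ and that step 1 finds $e$. If $e\notin A^*\setminus A$, then $e$ has the same departure and arrival times after $A^*$ as after $A$. By Lemma 3.1 it is then a winning reply to $A^*$, a contradiction. So $e\in A^*\setminus A$, which proves the claim. It also shows that no refuting announcement exists when we return true.

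There are at most $x+1\le m+1$ iterations, each with at most $m$ recursive calls, and the recursion has depth at most $c$. ∎

We collect the results of this section.

**Theorem 3.7.** *RCG is in P on at most four vertices and in coNP on five. It is in P whenever both $n$ and $\delta$ are fixed. Whether the traveler can force a win using at most $c$ arcs can be decided in $(m+1)^{2c}\cdot|I|^{O(1)}$ time.*

## 4 Robust Connection Game is PSPACE-hard on Six Vertices

We reduce from deciding whether a formula

$$\Phi=Q_1X_1\dots Q_kX_k\,(C_1\vee\dots\vee C_q)$$

is true, where $Q_h\in\{\exists,\forall\}$ and each *term* $C_j$ is a conjunction of a set of literals. This problem is PSPACE-complete, by negating formulas in conjunctive normal form [SM73]. If all quantifiers are universal, it is the coNP-complete tautology problem [Coo71]. As usual, an $\exists$-player and a $\forall$-player assign their variables in order, and $\Phi$ is true exactly if the $\exists$-player can ensure that some term is satisfied.

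In our instance the traveler shuttles between two vertices, and certain stops stand for literals. A true literal lets the traveler arrive early. The adversary must then delay one particular arc. That arc reappears $\delta$ time units later and brings the traveler early to the next stop for the same literal. The assignment is thus refreshed again and again, as in a delay-line memory. The number of delays spent serves both to keep the traveler from skipping stops and to evaluate the terms.

### 4.1 Construction of the graph $G$

The vertices are $s,a,b,w,y,z$. The vertex $b$ is present only if $\Phi$ has an existential quantifier. For $1\le j\le q$, let

$$B_j=2jk+|C_1|+\dots+|C_j|.$$

Further, set

$$N=2k+1,\quad L=2qN,\quad K=B_q+1,\quad x=(L+2)K,\quad \delta=(10k+1)(x+1).$$

A *bundle* consists of $x+1$ identical arcs, so it always contains an undelayed arc.

**Slots and passes.** For $i\ge0$ and $0\le\rho\le4$, write $[i,\rho]=(5i+\rho)(x+1)$. These five times form *slot* $i$. For $\rho\le3$ we have

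$$[i,\rho]+\delta=[i+N-1,\rho+1].\tag{1}$$

Let $v_i=s$ for even $i$ and $v_i=a$ for odd $i$. The vertex $v_i$ is a *station* of slot $i$. If $Q_h=\exists$, then $b$ is a second station of slot $2h-1$. The traveler is *early* in slot $i$ if they arrive at $v_i$ at time $[i,1]$ or $[i,2]$. No arc will depart before $[0,3]$, so we may regard the game as starting at that time.

For $0\le r<2q$, *pass* $r$ consists of the slots $rN+1,\dots,rN+2k$. These are the *literal slots*: slot $rN+2h-1$ stands for $X_h$, and slot $rN+2h$ stands for $\neg X_h$. The remaining slots up to $L$ are the multiples of $N$.

**Gate gadget.** Let $H=[L+1,0]$. We add the arcs

$$(w,H+\theta)\to(y,H+x+1)\quad\text{for }\theta=0,\dots,x,$$

and the arc $(y,H+x+1)\to(z,H+x+2)$. No other arc leaves $w$ or $y$, and no other arc enters $y$ or $z$.

An *exit with threshold* $\theta\in\{0,\dots,x\}$ is an arc from $s$, $a$ or $b$ that reaches $w$ at time $H+\theta$. Given the current set $D$ of delayed arcs, an exit is *open* if it is undelayed and its threshold is at most $|D|$.

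**Lemma 4.1.** *After taking an exit, the traveler can force a win if and only if the exit was open.*

*Proof.* A delayed exit reaches $w$ after time $H+x$, since $\delta>x$. The traveler is then stuck. An undelayed exit with threshold $\theta$ reaches $w$ in time for exactly $x-\theta+1$ arcs, none of which has been delayed yet. Each of them connects to the arc from $y$ to $z$ exactly if it stays undelayed. The adversary can delay them all if and only if $x-\theta+1\le x-|D|$, that is, $|D|<\theta$. ∎

**Toll gadget.** For $0\le i<L$, we add a bundle of *regular arcs*

$$(v_i,[i,3])\to(v_{i+1},[i+1,3]).$$

For $0\le i\le L$, every station of slot $i$ gets $K$ exits with label $[i,3]$ and threshold $iK$, called *tolls*. The adversary has to delay open tolls, and doing so opens the tolls of the next slot.

**Memory gadget.** Every literal slot $i$ gets a single *memory arc*

$$\mu_i:\ (v_i,[i,2])\to(v_{i+1},[i+1,0]).$$

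We also add a bundle of exits from $v_{i+1}$ with label $[i+1,0]$ and threshold $(i+1)K$, called *guards*.

**Existential variable gadget.** If $Q_h=\exists$, let $i=2h-1$ and add the three bundles

$$(s,[i-1,3])\to(a,[i,2]),\qquad (s,[i-1,3])\to(b,[i,3]),\qquad (b,[i,3])\to(s,[i+1,2]).$$

The route through $a$ is early in the slot of $X_h$. The route through $b$ is early in the slot of $\neg X_h$.

**Universal variable gadget.** If $Q_h=\forall$, let $i=2h-1$ and add a single *choice arc*

$$f_i:\ (a,[i,3])\to(s,[i+1,1]).$$

Delaying $f_i$ will set $X_h$ to true. Leaving it undelayed lets the traveler be early in the slot of $\neg X_h$.

The *records* of a literal slot $i$ are $\mu_i$ and, if it exists, $f_i$.

**Term gadget.** A *counter* in slot $i$ is a single exit from $v_i$ with label $[i,2]$ and threshold $iK$. For every term $C_j$ we add:

- a counter in each slot of pass $2j-1$ whose literal belongs to $C_j$;
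- if $j<q$, a counter in each slot of pass $2j$ whose literal is the negation of a literal of $C_j$;
- for $i=2jN$, a bundle of exits from $v_i$ with label $[i,3]$ and threshold $(i+1)K+B_j$, called *tests*.

This completes the construction. All thresholds are below $x$. The number of arcs and all numerical values are polynomial in $k$ and $q$.

We call the arcs among $s,a,b$ *inner arcs*. The following facts can be read off the construction. Part (c) uses (1) and the fact that $N-1$ is even.

**Observation 4.2.**

(a) *An exit whose label lies in slot $i$ leaves a station of slot $i$ and has threshold at least $iK$. No vertex is a station of two consecutive slots.*

(b) *An undelayed inner arc that departs in slot $i$ arrives at a station of slot $i+1$, during that slot.*

(c) *A delayed record of slot $i$ leaves $v_{i+N-1}$ at time $[i+N-1,3]$ or $[i+N-1,4]$, and it arrives early in slot $i+N$.*

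Given an assignment $\alpha$, a slot is *true* if it is a literal slot whose literal is true. A true slot has weight $2$ if it has a counter, and weight $1$ otherwise. All other slots have weight $0$. Let $W_\alpha(i)$ be the total weight of the slots $0,\dots,i$.

**Lemma 4.3.** *If $\alpha$ falsifies exactly $d$ literals of $C_j$, then $W_\alpha(2jN)=B_j-d$. In particular, $W_\alpha(i)<K$ for all $i\le L$.*

*Proof.* Each of the passes $0,\dots,2j-1$ has $k$ true slots, which gives $2jk$. For $j'<j$, the counters in true slots of pass $2j'-1$ count the true literals of $C_{j'}$, and those of pass $2j'$ count its false literals. Together they contribute $|C_{j'}|$. The counters in true slots of pass $2j-1$ contribute $|C_j|-d$. Finally, $W_\alpha(i)\le W_\alpha(L)\le B_q<K$. ∎

### 4.2 Proving PSPACE-completeness

We show that the traveler can force at least $(i+1)K+W_\alpha(i)$ delays by slot $i$, and that the adversary needs no more unless a test opens.

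**Lemma 4.4.** *If $\Phi$ is true, then the traveler has a winning strategy.*

*Proof.* The traveler takes an open exit whenever one is available, and then wins by Lemma 4.1. Otherwise they plan to visit the slots $0,\dots,L$ in order, using an undelayed arc whenever they use a bundle. In pass $0$ they build an assignment $\alpha$. From slot $2h-2$ they proceed as follows.

- If $Q_h=\exists$, they set $X_h$ according to a fixed winning strategy of the $\exists$-player. For true, they take the arc to $(a,[2h-1,2])$ and then a regular arc. For false, they go through $b$.
- If $Q_h=\forall$, they take a regular arc to $a$ and await the announcement. If $f_{2h-1}$ is now delayed, they set $X_h$ to true and take a regular arc. Otherwise they set $X_h$ to false and take $f_{2h-1}$.

For $i\ge N$, they enter a true slot $i$ by a delayed record of slot $i-N$, and any other slot by a regular arc.

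We prove the following by induction on $i$, assuming that the traveler does not secure a win on the way:

> The traveler reaches a station of slot $i$ by time $[i,3]$. After the announcement there, $D$ contains the $K$ tolls of slot $i$ at that station. If slot $i$ is true, then $D$ also contains a record of slot $i$, and its counter if it has one.

The planned move into slot $i$ is possible. This is clear for bundles and for undelayed choice arcs. If $i\ge N$ is true, then so is $i-N$. A record of that slot is delayed by induction, and Observation 4.2(c) applies.

On arrival, $D$ contains $K$ tolls from each earlier slot, so $|D|\ge iK$. Any undelayed toll of slot $i$ at the current station would be available and open. Hence all $K$ of them are delayed after the announcement, and $|D|\ge(i+1)K$.

Now let slot $i$ be true. If $i=2h-1$ with $Q_h=\forall$, then $f_i\in D$ by the definition of $\alpha$, and the slot has no counter. In every other case the traveler is early. An undelayed counter would then be available and open, so any counter of slot $i$ is delayed. If $\mu_i$ is undelayed, the traveler abandons the plan and takes it. They reach $v_{i+1}$ at time $[i+1,0]$ with $|D|\ge(i+1)K$, so some guard is open and they win. Otherwise $\mu_i\in D$, which completes the induction.

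The arcs listed in the claim are all distinct. Thus $|D|\ge(i+1)K+W_\alpha(i)$ after the announcement in slot $i$. The assignment $\alpha$ satisfies some term $C_j$. In slot $i=2jN$, Lemma 4.3 gives $|D|\ge(i+1)K+B_j$. So one of the tests is available and open, and the traveler wins. ∎

**Lemma 4.5.** *If $\Phi$ is false, then the adversary has a winning strategy.*

*Proof.* A play is *on schedule in slot* $i\le L$ if the traveler has made $i$ moves and, for each $i'\le i$, was at a station of slot $i'$ at time $[i',1]$, $[i',2]$ or $[i',3]$ after $i'$ moves.

While the play is on schedule, the adversary builds an assignment $\alpha$, fixing $X_h$ on the traveler's arrival in slot $2h-1$. An existential variable is true if the traveler is at $a$, and false if they are at $b$. A universal variable is set according to a fixed winning strategy of the $\forall$-player. Once complete, $\alpha$ falsifies every term. In slot $i$ the adversary delays exactly the following arcs:

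1. the $K$ tolls of slot $i$ at the current station;
2. if the traveler is early, the arc $\mu_i$, and the counter of slot $i$ if there is one;
3. the arc $f_i$, if $i=2h-1$, $Q_h=\forall$, and $X_h$ is true.

We show by induction that, while the play is on schedule, the traveler is early only in true slots, and that every move that leaves the schedule loses. The traveler is not early in slot $0$. Assume that the play is on schedule in slot $i$ and that the first claim holds so far.

*The announcement is legal.* The listed arcs leave the current vertex, have not departed, and have not been delayed before. Rules 2 and 3 apply only in true slots. They never apply together, since a slot with a choice arc can be entered on schedule only by a regular arc. By Lemma 4.3, after the announcement we have

$$|D|\le(i+1)K+W_\alpha(i)<(i+2)K\le x.\tag{2}$$

Here an incomplete $\alpha$ may be extended arbitrarily.

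*No available exit is open.* Undelayed exits of earlier slots have departed. By Observation 4.2(a), an exit from the current vertex in a later slot has threshold at least $(i+2)K$, which exceeds $|D|$. In slot $i$ itself, the guards have departed, the tolls are delayed, and a counter has either departed or been delayed. If slot $i=2jN$ has tests, then $\alpha$ is complete and falsifies $C_j$. By (2) and Lemma 4.3, $|D|<(i+1)K+B_j$, so the tests are not open. By Lemma 4.1, taking an exit loses.

*Skipping ahead loses.* The only delayed inner arcs are records. By Observation 4.2(b) and (c), every available inner arc arrives in slot $i+1$ or later. Suppose that the traveler takes one that arrives in slot $i+2$ or later, or after slot $L$. The adversary then delays nothing until the traveler enters $w$. Every undelayed exit that has not yet departed has threshold at least $(i+2)K>|D|$. So the traveler either gets stuck or takes an exit that is not open, and loses.

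*All other moves stay on schedule.* It remains to consider $i<L$ and an arc that arrives in slot $i+1$. The arc $\mu_i$ cannot be taken undelayed, since it has either departed or been delayed by rule 2. This leaves four possibilities.

- A regular arc, or an arc into $b$, arrives at time $[i+1,3]$. The traveler is not early.
- Any other arc of an existential gadget arrives early. By the definition of $\alpha$, slot $i+1$ is true.
- An undelayed choice arc arrives early in the slot of $\neg X_h$. By rule 3, $X_h$ is false, so this slot is true.
- A delayed record of slot $i+1-N$ arrives early. Records are delayed only in true slots, and slot $i+1$ stands for the same literal. So it is true as well.

This completes the induction. No move from slot $L$ stays on schedule, so the adversary wins. ∎

By Lemmas 4.4 and 4.5, the traveler wins exactly if $\Phi$ is true. The graph has at most six vertices, and it has five if all quantifiers are universal. Isolated vertices can be added freely. Together with Observation 2.1, Theorem 3.7, and membership in PSPACE, this proves our main result.

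**Theorem 4.6.** *Robust Connection Game on temporal graphs with $n$ vertices is polynomial-time solvable for $n\le4$, coNP-complete for $n=5$, and PSPACE-complete for every fixed $n\ge6$. Both hardness results hold even if all numbers are encoded in unary and all time labels are distinct.*

## 5 Robust Connection Game is W[2]-hard in the Budget

We now allow arbitrarily many vertices and take $x$ as the parameter. In Dominating Set we are given a graph $\Gamma$ on $\{1,\dots,p\}$ and an integer $1\le k\le p$. We ask for $k$ vertices that meet every closed neighborhood $N_\Gamma[u]$. This problem is W[2]-hard in $k$ [DF95]. Under the ETH, it has no $f(k)\,p^{o(k)}$-time algorithm for any computable $f$ [CHKX06].

Set $x=k+1$, $\delta=1$ and $T=4k+2p+4$. The vertices are $s,y,y',z$, $a_1,\dots,a_p$ and $r_1,\dots,r_{2p}$, and we write $r_{2p+1}=z$. All traversal times are $1$, so we specify an arc by its tail, head and label. The arcs are:

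- $(s,a_v,4h-3)$ and $(a_v,s,4h-1)$ for $1\le h\le k$ and all $v$;
- $(s,r_1,4k+1)$, and the *path arcs* $(r_i,r_{i+1},4k+2+i)$ for $1\le i\le 2p$;
- $(r_{2u-1},a_v,T-1)$ for all $u$ and all $v\in N_\Gamma[u]$;
- $e_v=(a_v,y,T-1)$ for all $v$;
- $(y,z,T)$, $(y,y',T+1)$ and $(y',z,T+2)$.

**Lemma 5.1.** *The traveler has a winning strategy if and only if $\Gamma$ has a dominating set of size $k$.*

*Proof.* ($\Leftarrow$) Let $S$ be such a set. The traveler makes a round trip from $s$ to $a_v$ for each $v\in S$ and then moves to $r_1$. Each of these connections has enough slack to absorb a delay. At $a_v$ the adversary must delay $e_v$, since otherwise the traveler reaches $y$ at time $T$ and wins. This uses $k$ delays.

The traveler then follows the path, and reaches $z$ unless a path arc out of some $r_i$ with $i<2p$ is delayed. Such a delay exhausts the budget, so no arc other than this one and the $e_v$ with $v\in S$ is ever delayed. If $i$ is even, the traveler takes the delayed arc. In either case they are at some $r_{2u-1}$ by time $T-1$. They pick $v\in S\cap N_\Gamma[u]$ and reach $a_v$ at time $T$. There they catch the delayed arc $e_v$ and continue through $y$ and $y'$ to $z$.

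($\Rightarrow$) Suppose that no such set exists. Whenever the traveler comes to $a_v$ from $s$, the adversary delays $e_v$, unless it is already delayed. The set $S$ of these $v$ has size at most $k$. Any other visit to $a_v$ happens at time $T$, so the traveler can reach $y$ only at time $T+1$. If that happens while a delay is left, the adversary delays the arc to $y'$ and wins.

If the traveler enters $r_1$, then $S$ no longer changes, and some $u$ has $S\cap N_\Gamma[u]=\emptyset$. The adversary keeps a delay in reserve for $y$ unless the traveler gets to $r_{2u-1}$. In that case the adversary delays the path arc to $r_{2u}$. Taking it leaves the traveler stuck at $r_{2u}$. Every other arc leads to some $a_v$ with $v\notin S$ at time $T$, where the traveler is stuck as well. ∎

The instance has polynomial size and $x=k+1$, which gives the following theorem.

**Theorem 5.2.** *RCG is W[2]-hard parameterized by $x$, even if $\delta=1$ and all traversal times are $1$. Unless the ETH fails, it cannot be solved in $f(x)\cdot(n\cdot m)^{o(x)}$ time for any computable $f$.*

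## 6 Conclusion

A long timetable on six stations already carries the full complexity of Robust Connection Game, provided that delays may be long. We leave two questions open. First, our six-vertex instances use arcs of different lengths. What is the complexity for a fixed number of vertices if all traversal times are $1$ and $\delta$ is part of the input? Second, the exponent in Lemma 3.5 depends on $n$ and $\delta$. Can the game be solved in $f(n,\delta)\cdot|I|^{O(1)}$ time?
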